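\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assmp}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\begin{document}

\title{On rebounds and peak inputs of the unified asymmetric barrier Lyapunov controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rayabagi, Kumar, Pal and Mukherjee recently proposed a backstepping controller built on a unified asymmetric barrier Lyapunov function. In this article, we ask what this controller does when the tracking error starts at a small distance $\delta$ from a barrier. For their whole class of plants, we show that the backstepping errors decay exponentially with an overshoot constant independent of the initial state. For integrator chains of order $n\geqslant3$, we show that the output can nevertheless be thrown against the opposite barrier, and that these rebounds are timed by an explicit linear system. From rest, the peak input has order $\delta^{-1}$ or $\delta^{-(n-1/2)}$ for almost every choice of gains, and we find the leading constants. Over initial states with clearance at least $\delta$ and error derivatives at most one, the worst peak lies between the orders $\delta^{-N/4}$ and $\delta^{-N/2}$, where $N=(n-1)(2n-1)$. For almost every choice of gains it has exactly one of these two orders, and we determine which. The exponent is thus quadratic in $n$ for all fixed gains, although the constraint itself requires only the order $\delta^{-(n-1)}$.
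\end{abstract}

\section{Introduction}
Barrier Lyapunov functions (BLFs) are a standard way of enforcing output constraints in backstepping designs. Logarithmic barriers were used for this purpose in \cite{ngo}. They were extended to asymmetric constraints in \cite{tee} by means of a switching function, and a smooth rational barrier was given in \cite{jin}. Recently, the authors in \cite{rkpm} proposed a smooth logarithmic asymmetric BLF, together with a controller that achieves exponential tracking for strict feedback systems of any order. Unlike in \cite{tee}, the first stabilizing function of this controller contains the gradient of the barrier.

The guarantees in \cite{rkpm} weaken near the barriers. The overshoot constant diverges as the initial error approaches a barrier, and the guaranteed clearance is exponentially small in the initial value of the Lyapunov function. The input is shown to be bounded, but its size is not estimated. Moreover, the third-order simulation in \cite{rkpm} shows a large transient for a start close to a barrier, which is then reduced by retuning. It is natural to ask whether such transients are intrinsic, which gains prevent them, and how their cost scales with the order.

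Large inputs near the boundary are a known drawback of BLF designs and have motivated alternatives such as \cite{tejaswi,nohooji}. Gains that diverge at the boundary are also the basis of funnel control \cite{irs}, for which an explicit upper bound on the input was derived in \cite{berger}. Growth rates of transients have been studied for linear high-gain feedback, from the peaking phenomenon \cite{sussmann} to the sharp prefactors of \cite{quan}, and gains that depend on the initial state were used in \cite{krstic} to prevent overshoot. Here the gains are fixed, and the large parameter comes from the barrier. We are not aware of earlier matching upper and lower bounds on the peak input of a BLF backstepping controller of arbitrary order. Our contributions are the following.
\begin{enumerate}
\item For every plant considered in \cite{rkpm}, we prove exponential stability with a single overshoot constant, and we replace the exponentially small clearance bound by an inverse-linear one (\textit{Theorem}~\ref{th:unif}).
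\item For plants of order $n\geqslant3$ with unit virtual control coefficients, we identify a linear system that drives the output from barrier to barrier. For almost all gains, this gives the exact asymptotics of the peak after release from rest (\textit{Theorem}~\ref{th:rest}). The peak is that of the $n^{\text{th}}$ derivative of the error, which for an integrator chain is the input up to a bounded term.
\item For the same plants, we show that the worst-case peak has an exponent quadratic in $n$ for all gains, and we compute this exponent for almost all gains (\textit{Theorem}~\ref{th:worst}). For $n\geqslant4$, well-separated gains attain the smallest possible exponent, which is half the largest.
\end{enumerate}

\section{Preliminaries and Problem Formulation}
\subsection{System description}
Consider the strict feedback system
\begin{equation}\label{eq:plant}
\dot x_i=f_i+g_ix_{i+1},\quad 1\leqslant i\leqslant n,\qquad y=x_1,
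\end{equation}
where $x_{n+1}\coloneqq u$, and $f_i,g_i$ are smooth functions of $x_1,\dots,x_i$. The output must track $y_d$ while satisfying $|y|<k_y$. We keep the assumptions of \cite{rkpm}.
\begin{assmp}\label{as:1}
We have $-Y_{lb}<y_d<Y_{ub}$ with $0<Y_{lb},Y_{ub}<k_y$, the first $n$ derivatives of $y_d$ are bounded, and $g_i>g_0>0$ for $|x_1|<k_y$.
\end{assmp}

Put $a=k_y-Y_{lb}$, $b=k_y-Y_{ub}$ and $L=a+b$. The error $z_1=y-y_d$ is to be kept in $(-a,b)$. The unified BLF and its derivative are
\begin{align*}
V(z_1)&=a\log\frac{a}{a+z_1}+b\log\frac{b}{b-z_1},\\
\phi(z_1)&=V'(z_1)=\frac{b}{b-z_1}-\frac{a}{a+z_1}.
\end{align*}
Choose gains $\kappa_1,\dots,\kappa_n>0$ and let $\kappa=\kappa_1\max\{a,b\}^2/\min\{a,b\}$. In the backstepping errors $z_1,\dots,z_n$, the controller of \cite{rkpm} yields the closed loop \cite[(49)]{rkpm}
\begin{equation}\label{eq:cl}
\begin{split}
\dot z_1&=-\kappa\phi(z_1)+g_1z_2,\\
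\dot z_2&=-g_1\phi(z_1)-\kappa_2z_2+g_2z_3,\\
\dot z_i&=-g_{i-1}z_{i-1}-\kappa_iz_i+g_iz_{i+1},\quad 3\leqslant i\leqslant n,
\end{split}
\end{equation}
where $z_{n+1}\coloneqq0$. We write $w=[z_2,\dots,z_n]^T$ and $v_k=z_1^{(k)}$. The \emph{clearance} is $d=\min\{a+z_1,b-z_1\}$, and $\ell=1/d$.

From Section~\ref{sec:lin} onwards we also impose the following.
\begin{assmp}\label{as:2}
$n\geqslant3$ and $g_1=\dots=g_{n-1}=1$.
\end{assmp}

The functions $f_i$ and $g_n$ are not restricted further. Under \textit{Assumption}~\ref{as:2}, the system \eqref{eq:cl} is autonomous, and $z\mapsto(z_1,v_1,\dots,v_{n-1})$ is a triangular bijection of $(-a,b)\times\mathbb{R}^{n-1}$. We use these coordinates to specify initial states. The \emph{reflection} $z\mapsto-z$ turns \eqref{eq:cl} into the same system with $a$ and $b$ interchanged.

Our aim is to estimate the \emph{peak} of a solution and its worst case,
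\begin{align*}
\Pk&\coloneqq\sup_{t\geqslant0}|v_n(t)|,\\
\Pi(\delta)&\coloneqq\sup\bigl\{\Pk: d(0)\geqslant\delta,\ \max_{1\leqslant k<n}|v_k(0)|\leqslant1\bigr\}.
\end{align*}
For the integrator chain, $u=v_n+y_d^{(n)}$, so $\Pk$ differs from the peak input by at most $\sup|y_d^{(n)}|$.

Note: We write $X\lesssim Y$ if $X\leqslant CY$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. These constants, those in $O(\cdot)$, and the positive constants $c,C$ may depend on $a$, $b$, $n$, the gains and the constants in the hypotheses. They do not depend on time, on the solution, or on the parameters $\delta$ and $S$.

\subsection{Preliminary results}
\subsubsection{Decay of the Lyapunov function}
Let $V_n=V(z_1)+\|w\|^2/2$ and $\tilde k=\min\{\kappa_1,2\kappa_2,\dots,2\kappa_n\}$.
\begin{lemma}[{\cite[Lemma 4 and Theorem 2]{rkpm}}]\label{lem:src}
Under \textit{Assumption}~\ref{as:1}, every solution with $z_1(0)\in(-a,b)$ exists and keeps $z_1$ in $(-a,b)$ for all $t\geqslant0$. Moreover, $\|z\|^2\lesssim V_n$ and $\dot V_n\leqslant-\tilde kV_n$.
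\end{lemma}

\subsubsection{Derivatives of the barrier}
The formula for $\phi$ gives
\begin{equation}\label{eq:phi}
1\lesssim\ell\lesssim1+|\phi|,\qquad|\phi^{(j)}|\lesssim\ell^{j+1},\qquad\phi'\gtrsim\ell^2.
\end{equation}
If $b$ is the nearer barrier, then $\phi^{(j)}=j!\,b\,\ell^{j+1}+O(1)$. By the chain rule, $(\ddt)^k\phi(z_1)$ is a finite sum of terms $\phi^{(i)}v_{j_1}\cdots v_{j_i}$ with positive indices satisfying $j_1+\dots+j_i=k$. The terms $\phi'v_k$ and $\phi^{(k)}v_1^k$ have coefficient one, and
\begin{equation}\label{eq:faa}
|\phi^{(i)}v_{j_1}\cdots v_{j_i}|\lesssim\ell\,(\ell|v_{j_1}|)\cdots(\ell|v_{j_i}|).
\end{equation}

\subsubsection{Chebyshev polynomials}
The polynomials $U_k$ of the second kind satisfy $U_k(\cos\vartheta)=\sin((k+1)\vartheta)/\sin\vartheta$ and, for small $\xi$,
\begin{equation}\label{eq:cheb}
(1-2x\xi+\xi^2)^{-1}=\sum_{k\geqslant0}U_k(x)\xi^k.
\end{equation}

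\section{Uniform exponential stability}
Since $V$ has no quadratic upper bound on $(-a,b)$, \textit{Lemma}~\ref{lem:src} alone gives no uniform overshoot constant. We show that $V_n$ falls below a multiple of $\|z(0)\|^2$ within unit time, however large it is initially.

\begin{theorem}\label{th:unif}
Under \textit{Assumption}~\ref{as:1}, let $G=\max_{|x_1|\leqslant k_y}g_1$. There is a constant $C$, depending only on $a$, $b$, $G$ and the gains, such that every solution of \eqref{eq:cl} satisfies, for all $t\geqslant0$,
\begin{align*}
\|z(t)\|&\leqslant C\|z(0)\|e^{-\tilde kt/2},\\
d(t)&\geqslant C^{-1}\min\bigl\{d(0),(1+\|z(0)\|)^{-1}\bigr\}.
\end{align*}
\end{theorem}
\begin{proof}
The terms containing $g_2,\dots,g_{n-1}$ cancel in $w^T\dot w$. Hence, almost everywhere,
\begin{equation}\label{eq:two}
\ddt\|w\|\leqslant G|\phi|,\qquad\ddt|z_1|\leqslant-\kappa|\phi|+G\|w\|.
\end{equation}
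The norm $R=\|w\|+2G|z_1|/\kappa$ therefore satisfies $\dot R+G|\phi|\leqslant2G^2R/\kappa$. By Gronwall's inequality, both $\max_{[0,1]}\|z\|$ and $\int_0^1|\phi|\,dt$ are at most $C\|z(0)\|$. Convexity gives $V(z_1)\leqslant z_1\phi(z_1)$, so $\int_0^1V_n\,dt\leqslant C\|z(0)\|^2$. Thus $V_n\leqslant C\|z(0)\|^2$ at some instant in $[0,1]$. Applying \textit{Lemma}~\ref{lem:src} from that instant proves the first inequality.

For the second, we use the invariance argument familiar from funnel control \cite{irs}. By \eqref{eq:two}, $|z_1|$ and hence $|\phi|$ decrease whenever $\kappa|\phi|>G\|w\|$. Therefore $|\phi|\leqslant\max\{|\phi(z_1(0))|,C\|z(0)\|\}$ at all times, and \eqref{eq:phi} completes the proof.
\end{proof}

\section{The linear part of the closed loop}\label{sec:lin}
\textit{Assumptions}~\ref{as:1} and \ref{as:2} hold from now on. Let $r=n-2$ and
\[
B=\begin{bmatrix}-\kappa_2-1/\kappa&1&&\\-1&-\kappa_3&\ddots&\\&\ddots&\ddots&1\\&&-1&-\kappa_n\end{bmatrix}.
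\]
Since $B+B^T$ is negative definite, $\chi(p)=\det(pI-B)$ is a Hurwitz polynomial of degree $r+1$. Let $\mathcal H$ be the solution space of $\chi(\ddt)\eta=0$, and let $h_0,\dots,h_r$ be its basis with $h_k(t)=t^k/k!+O(t^{r+1})$ as $t\to0$. Two elements will matter most:
\[
h\coloneqq h_r,\qquad s\coloneqq h_0=\chi(0)\int_t^\infty h(\tau)\,d\tau.
\]
Thus $h$ is the impulse response of $1/\chi$, and $s$ is the response to release from rest. To a solution of \eqref{eq:cl} we associate the first component $\Phi\in\mathcal H$ of $e^{Bt}w(0)$.

\begin{lemma}\label{lem:lin}
For $0\leqslant k\leqslant n$ and all $t\geqslant0$,
\begin{equation}\label{eq:key}
v_{k+1}=-\kappa(\ddt)^k\phi(z_1)+\Phi^{(k)}+O\Bigl(1+\sum_{j=1}^k|v_j|\Bigr).
\end{equation}
The remainder vanishes at $t=0$ if $v_j(0)=0$ for $1\leqslant j\leqslant k$.
\end{lemma}
\begin{proof}
We treat $\phi$ as an input and eliminate it, as in the normal form for relative degree one \cite{isidori}. Substituting $\phi=(z_2-v_1)/\kappa$ gives $\dot w=Bw+\mathbf e_1v_1/\kappa$, where $\mathbf e_1$ is the first unit vector. Variation of constants and integration by parts yield
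\begin{multline*}
\kappa\bigl(w(t)-e^{Bt}w(0)\bigr)=\mathbf e_1z_1(t)-e^{Bt}\mathbf e_1z_1(0)\\
+\int_0^tBe^{B(t-\tau)}\mathbf e_1z_1(\tau)\,d\tau.
\end{multline*}
The right side vanishes at $t=0$, and it is $O(1)$ because $|z_1|<L$. Also, $z_2^{(k)}$ equals $\mathbf e_1^TB^kw$ plus a fixed linear combination of $v_1,\dots,v_k$. Differentiating $v_1=-\kappa\phi+z_2$ $k$ times gives \eqref{eq:key}.
\end{proof}

In particular, $\dot z_1=-\kappa\phi(z_1)+\Phi+O(1)$. A large $\Phi$ presses the error against one barrier, and a change of sign sends it to the other. This motivates the next definition.

\begin{defn}
A function $\eta\in\{h,s\}$ is \emph{underdamped} if it has a simple zero in $(0,\infty)$. It is \emph{overdamped} if it is positive on $(0,\infty)$ and, for each $j$, $|\eta^{(j)}|\lesssim\eta$ on $[1,\infty)$.
\end{defn}

\begin{lemma}\label{lem:gains}
The following hold for each $\eta\in\{h,s\}$.
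\begin{itemize}
\item[a.] If all roots of $\chi$ are real, then $\eta$ is overdamped.
\item[b.] If the roots of largest real part form one simple nonreal conjugate pair, then $\eta$ is underdamped.
\item[c.] For every $\kappa_1$ and Lebesgue almost every $(\kappa_2,\dots,\kappa_n)$, $\eta$ is either overdamped or underdamped.
\end{itemize}
\end{lemma}
\begin{proof}
The Laplace transforms of $h$ and $s$ are $1/\chi(p)$ and $(\chi(p)-\chi(0))/(p\chi(p))$. Both have a pole at every root of $\chi$.

a. As a convolution of real exponentials, $h$ is positive on $(0,\infty)$, and hence so is $s$. As $t\to\infty$, $\eta$ is asymptotic to some $Ct^ie^{\sigma t}$, and each of its derivatives is $O(t^ie^{\sigma t})$.

b. If the pair is $\sigma\pm\mathrm{i}\omega$, then $e^{-\sigma t}\eta$ is a nonzero sinusoid plus a term that tends to zero along with its derivative. It therefore has simple zeros.

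c. The top-degree parts of the coefficients of $\chi$ are the elementary symmetric polynomials in $\kappa_2,\dots,\kappa_n$. The Jacobian determinant of the map from gains to coefficients is thus a nonzero polynomial, and preimages of null sets are null. So it suffices to treat almost every monic $\chi$. We may assume that its roots are simple and that only conjugate roots share a real part. By part b, we may also assume that the root $\sigma$ of largest real part is real.

Write $\chi=(p-\sigma)\tilde\chi$, and let $\tilde h,\tilde s$ be defined from $\tilde\chi$ as $h_r,h_0$ were from $\chi$. Comparing initial values gives $\dot h-\sigma h=\tilde h$ and $\dot s-\sigma s=-\sigma\tilde s$. For $\sigma\ne0$, a multiple zero of $\eta$ is therefore a zero of $\tilde\eta$, and these zeros form a countable set independent of $\sigma$. For each $t>0$,
\begin{align*}
e^{-\sigma t}h(t)&=\int_0^te^{-\sigma\tau}\tilde h(\tau)\,d\tau,\\
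e^{-\sigma t}s(t)&=1-\sigma\int_0^te^{-\sigma\tau}\tilde s(\tau)\,d\tau
\end{align*}
are entire in $\sigma$ and not identically zero. Hence, for fixed $\tilde\chi$, only countably many $\sigma$ give $\eta$ a multiple positive zero. By Fubini's theorem, such pairs $(\sigma,\tilde\chi)$ form a null set, and so do the corresponding $\chi$. Outside this set, $\eta$ either has a simple positive zero or is positive on $(0,\infty)$. In the latter case $\eta\sim Ce^{\sigma t}$, and $\eta$ is overdamped as in part a.
\end{proof}

\begin{remark}\label{rem:gains}
Both cases occur on open sets of gains. If the numbers $\kappa_2+1/\kappa,\kappa_3,\dots,\kappa_n$ differ pairwise by more than $4$, then the Gershgorin discs of $B$ are disjoint and part a applies. For $n\geqslant4$, fix $\kappa_{n-1}=\kappa_n$ and let $\kappa_2,\dots,\kappa_{n-2}\to\infty$. The two rightmost roots then tend to $-\kappa_n\pm\mathrm{i}$, and part b applies. For $n=3$, part a applies if $|\kappa_2+1/\kappa-\kappa_3|\geqslant2$, and part b applies otherwise.
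\end{remark}

\section{Peak input analysis}
An error that reaches a barrier at a large speed $S$ is stopped within a distance of order $1/S$ and a time of order $1/S^2$, which suggests a peak of order $S^{2n-1}$. We first prove upper and lower bounds of this form, using boundary layer rescaling as in singular perturbation theory \cite{kko}. We then determine $S$.

\subsection{Upper bound on the derivatives}
\begin{lemma}\label{lem:up}
Let $S\geqslant1$. Suppose that $|v_k(0)|\leqslant1$ and $\ell(0)|v_k(0)|\lesssim S^2$ for $1\leqslant k<n$, and that for all $t\geqslant0$ and $1\leqslant k\leqslant n$,
\begin{equation}\label{eq:hyp}
|\dot\Phi|\lesssim(S+|\Phi|)^2,\qquad|\Phi^{(k)}|\lesssim S^{2k}(S+|\Phi|).
\end{equation}
Then, for all $t\geqslant0$, we have $|\Phi|\lesssim S+\ell$ and
\begin{align}
(S+\ell)|v_k|&\lesssim S^{2k},\qquad1\leqslant k<n,\label{eq:vk}\\
\ell^\beta|v_n|&\leqslant\max\{\ell(0)^\beta|v_n(0)|,CS^{2n-1+\beta}\},\label{eq:vn}
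\end{align}
for $\beta=0$ and $\beta=1$.
\end{lemma}
\begin{proof}
By \eqref{eq:key} with $k=0$, we have $|\Phi|\lesssim\ell+|v_1|$. Whenever $|v_1|\geqslant S$, \eqref{eq:key} with $k=1$, together with \eqref{eq:phi} and \eqref{eq:hyp}, gives
\[
\ddt|v_1|\leqslant-c\ell^2|v_1|+C\ell^2+Cv_1^2.
\]
On an interval where $|v_1|\geqslant\max\{S,C/c\}$, it follows that $\ddt\log|v_1|\leqslant C|\dot z_1|$. Since $z_1$ is monotone there, $\log|v_1|$ increases by at most $CL$. Hence $|v_1|\lesssim S$ at all times. Consequently, $|\Phi^{(k)}|\lesssim S^{2k}(S+\ell)$ for $0\leqslant k\leqslant n$.

Let $1\leqslant k\leqslant n$, and assume \eqref{eq:vk} for all smaller indices. From \eqref{eq:faa} and \eqref{eq:key} with index $k-1$, we get $|v_k|\lesssim(S+\ell)S^{2k-2}$. Thus, for any fixed $K\geqslant1$,
\[
\ell^\beta|v_k|\lesssim S^{2k-1+\beta}\quad\text{whenever }\ell\leqslant KS.
\]
Now let $\ell>KS$, with $K$ large enough that $z_1$ is away from the midpoint of $(-a,b)$. From \eqref{eq:faa} and \eqref{eq:key} with index $k$,
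\[
\dot v_k=-\kappa\phi'v_k+O(|v_k|)+O(\ell S^{2k}).
\]
Also, $|\dot\ell|/\ell=\ell|v_1|\lesssim\ell^2/K$ with a constant independent of $K$. For $K$ large enough, we obtain
\[
\ddt(\ell^\beta|v_k|)\leqslant-c\ell^{2+\beta}|v_k|+C\ell^{1+\beta}S^{2k}.
\]
In this region, $\ell^\beta|v_k|$ therefore decreases whenever it exceeds $(C/c)S^{2k-1+\beta}$. Combining the two regions proves \eqref{eq:vn} with $k$ in place of $n$. For $k<n$, the hypotheses on the initial state turn this into \eqref{eq:vk}, which closes the induction.
\end{proof}

\subsection{Lower bound from a rebound}
Define polynomials in two variables by
\[
Q_1=Y,\qquad Q_{k+1}=X^2Y(\partial_X-\partial_Y)Q_k.
\]
Then $Q_k$ is homogeneous of degree $2k-1$, and it is divisible by $XY$ for $k\geqslant2$. The polynomials $P_k(q)=Q_k(q,1-q)$ satisfy $P_1=1-q$ and $P_{k+1}=q^2(1-q)P_k'$, so $P_k$ has degree $2k-1$. Put
\[
\rho_n\coloneqq\max_{0\leqslant q\leqslant1}|P_n(q)|>0.
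\]

\begin{lemma}\label{lem:layer}
Let $S\geqslant1$. Suppose that, at some instant, $\ell+|\Phi|\lesssim S$ and $|\Phi^{(k)}|\lesssim S^2$ for $1\leqslant k<n$. Let $m=b$ if $b$ is the nearer barrier, and $m=a$ otherwise. Then, at that instant,
\[
v_n=(\kappa m)^{1-n}Q_n(\kappa\phi,v_1)+O(S^{2n-2}).
\]
\end{lemma}
\begin{proof}
By reflection, assume $m=b$. Let $\psi(\xi)=b/(b-\xi)$, so that $\phi^{(j)}(z_1)-\psi^{(j)}(z_1)=O(1)$. Let $\xi$ solve $\dot\xi=\nu-\kappa\psi(\xi)$, with the constant $\nu$ chosen so that $\xi=z_1$ and $\dot\xi=v_1$ at the given instant. We claim that, at this instant and for $1\leqslant k\leqslant n$,
\[
|v_k|+|\xi^{(k)}|\lesssim S^{2k-1},\qquad|v_k-\xi^{(k)}|\lesssim S^{2k-2}.
\]
The case $k=1$ follows from \eqref{eq:key}. For the inductive step, compare \eqref{eq:key} with $\xi^{(k+1)}=-\kappa(\ddt)^k\psi(\xi)$. By \eqref{eq:faa}, each chain rule term is $O(S^{2k+1})$, and replacing any one factor by its counterpart changes the term by $O(S^{2k})$. The other terms in \eqref{eq:key} are $O(S^{2k})$. This proves the claim.

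Now $X=\kappa\psi(\xi)$ and $Y=\dot\xi$ satisfy $\dot X=-\dot Y=X^2Y/(\kappa b)$, so $\xi^{(n)}=(\kappa b)^{1-n}Q_n(X,Y)$. Since $X=\kappa\phi+O(1)$ and $X,Y=O(S)$, the result follows.
\end{proof}

\begin{lemma}\label{lem:cross}
Consider a sequence of solutions and numbers $S\to\infty$ such that $|\Phi^{(k)}|\lesssim S^2$ on $[0,\infty)$ for $1\leqslant k\leqslant n$. Let $t_S\geqslant0$ satisfy $\Phi(t_S)=o(S)$ and $\dot\Phi(t_S)/S^2\to\lambda>0$. Suppose that either $St_S\to\infty$ or $z_1(t_S)\to-a$. Then
\begin{equation}\label{eq:prof}
z_1(t_S+\tau/S)\to\min\{b,\,-a+\lambda\tau_+^2/2\},
\end{equation}
where $\tau_+=\max\{\tau,0\}$. The convergence is locally uniform for $\tau\in\mathbb R$ in the first case, and for $\tau\geqslant0$ in the second. Furthermore,
\begin{equation}\label{eq:low}
\liminf S^{1-2n}\Pk\geqslant\rho_n(2L\lambda)^{n-1/2}(\kappa b)^{1-n}.
\end{equation}
\end{lemma}
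\begin{proof}
Put $\zeta(\tau)=z_1(t_S+\tau/S)$. By Taylor's formula and \eqref{eq:key}, on bounded intervals,
\[
\zeta'=-\kappa\phi(\zeta)/S+\lambda\tau+o(1).
\]
Fix $\epsilon>0$. Then $\zeta'\leqslant\lambda\tau+o(1)$ where $\zeta\geqslant-a+\epsilon$, and $\zeta'\geqslant\lambda\tau-o(1)$ where $\zeta\leqslant b-\epsilon$.

Given $\tau$, there is a bounded $\tau'\leqslant\tau$ with $\zeta(\tau')\leqslant-a+\epsilon$. In the second case, $\tau'=0$ will do. In the first case, choose $T>0$ with $\lambda(T^2-\tau^2)/2>L$. If $[-T,\tau]$ contained no such point, $\zeta$ would fall by more than $L$ on it. Integrating from the last such $\tau'$ gives
\[
\zeta(\tau)\leqslant-a+\epsilon+\lambda\tau_+^2/2+o(1).
\]
For $\tau>0$, integrate the other inequality from the last point of $[0,\tau]$ at which $\zeta\geqslant b-\epsilon$, or from $0$ if there is none. This gives $\zeta(\tau)\geqslant\min\{b-\epsilon,-a+\lambda\tau^2/2\}-o(1)$, and \eqref{eq:prof} follows.

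Let $\tau_*=\sqrt{2L/\lambda}$ and $\nu=\lambda\tau_*=\sqrt{2L\lambda}$, and fix $q\in(0,1)$. By \eqref{eq:prof}, $\kappa\phi(\zeta)<q\nu S$ on $[0,\tau_*-\epsilon]$ for large $S$. This inequality cannot hold throughout $[\tau_*,\tau_*+\epsilon]$, since $\zeta$ would then rise from $b-o(1)$ by at least $(1-q)\nu\epsilon-o(1)$. Hence $\kappa\phi(\zeta)=q\nu S$ at points tending to $\tau_*$. At these points $v_1/S\to(1-q)\nu$, and \textit{Lemma}~\ref{lem:layer} gives
\[
S^{1-2n}v_n\to(\kappa b)^{1-n}\nu^{2n-1}P_n(q).
\]
Maximizing over $q$ proves \eqref{eq:low}.
\end{proof}

\begin{remark}\label{rem:use}
Suppose that $\Phi/S^2\to\eta$ in the finite-dimensional space $\mathcal H$, and that $\eta$ has a simple zero $t_*>0$. Then $\Phi$ has zeros $t_S\to t_*$, and \textit{Lemma}~\ref{lem:cross} applies with $\lambda=|\dot\eta(t_*)|$, after a reflection if $\dot\eta(t_*)<0$. In particular, $\Pk\gtrsim S^{2n-1}$ for large $S$.
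\end{remark}

\subsection{Release from rest}
\begin{theorem}\label{th:rest}
Under \textit{Assumptions}~\ref{as:1} and \ref{as:2}, let $z_1(0)=b-\delta$ and $v_1(0)=\dots=v_{n-1}(0)=0$. The following hold as $\delta\to0$.
\begin{itemize}
\item[(i)] For each $t>0$, $z_1(t)\to b$ if $s(t)>0$, and $z_1(t)\to-a$ if $s(t)<0$.
\item[(ii)] If $s$ is overdamped, then $v_1,\dots,v_{n-1}$ are bounded uniformly in $t$ and $\delta$, and $\delta\Pk\to\chi(0)\kappa b$.
\item[(iii)] If $s$ is underdamped, then
\begin{equation}\label{eq:const}
\delta^{n-1/2}\Pk\to\rho_n\max_{t_*}\frac{\bigl(2L\kappa b\,|\dot s(t_*)|\bigr)^{n-1/2}}{(\kappa\,m(t_*))^{n-1}}.
\end{equation}
Here $t_*$ ranges over the simple positive zeros of $s$, and $m(t_*)$ equals $b$ if $\dot s(t_*)>0$ and $a$ otherwise.
\end{itemize}
\end{theorem}
\begin{proof}
Let $M=\kappa\phi(b-\delta)=\kappa b/\delta+O(1)$. At $t=0$, the remainder in \eqref{eq:key} vanishes for $k\leqslant n-1$. Hence $\Phi=Ms$, and $v_n(0)=\Phi^{(n-1)}(0)=-\chi(0)M$.

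(i) Let $s(t)>0$ and $\epsilon>0$. Where $z_1\leqslant b-\epsilon$, we have $\dot z_1\geqslant Ms-C_\epsilon$, which tends to infinity uniformly near $t$. Thus $z_1(t)\geqslant b-\epsilon$ for small $\delta$. The case $s(t)<0$ is symmetric.

(ii) Since $s$ is positive on $[0,1]$, we have $|\Phi^{(k)}|\lesssim\Phi$ on all of $[0,\infty)$. \textit{Lemma}~\ref{lem:up} applies with $S=1$. It bounds $v_1,\dots,v_{n-1}$ and gives $\Pk=|v_n(0)|$ for small $\delta$.

(iii) The maximum exists because the zeros of $s$ are isolated and $\dot s\to0$ at infinity. Put $S=\sqrt M$. The lower bound in \eqref{eq:const} follows from \eqref{eq:low} and \textit{Remark}~\ref{rem:use}.

For the upper bound, take any sequence $\delta\to0$. We pass to subsequences freely. \textit{Lemma}~\ref{lem:up} applies because $|\Phi^{(k)}|\lesssim S^2$. Choose $t_\delta$ with $|v_n(t_\delta)|\geqslant\Pk-1\gtrsim S^{2n-1}$. Since $\ell(0)|v_n(0)|\lesssim S^4$, \eqref{eq:vn} with $\beta=1$ gives $\ell(t_\delta)\lesssim S$, and then $|\Phi(t_\delta)|\lesssim S$. So \textit{Lemma}~\ref{lem:layer} applies at $t_\delta$. We may assume that, at $t_\delta$,
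\[
\kappa\phi/S\to X,\qquad v_1/S\to Y,\qquad\dot s\to\lambda.
\]
As $Q_n(X,Y)\neq0$, both $X$ and $Y$ are nonzero. Also, $s(t_\delta)=O(1/S)$, so $t_\delta$ stays away from $0$.

By \eqref{eq:key} and $\phi'>0$, we have $\ddt|v_1|\leqslant|\dot\Phi|+O(S)$. Hence, for bounded $\tau\geqslant0$,
\begin{equation}\label{eq:back}
|v_1(t_\delta-\tau/S)|/S\geqslant|Y|-|\lambda|\tau-o(1).
\end{equation}
If $\lambda=0$, then $z_1$ would travel monotonically over a distance greater than $L$. Therefore $\lambda\ne0$, and we may assume that $t_\delta$ tends to a simple zero $t_*$ of $s$. Then $t_\delta-t_*=O(1/S)$, and we may assume that $S(t_\delta-t_*)\to\tau_0$.

Suppose $\lambda>0$, the other case following by reflection. By \eqref{eq:back}, the limit profile \eqref{eq:prof}, with $t_S=t_*$, is strictly monotone just to the left of $\tau_0$, in the direction of $Y$. Since $X\neq0$, it takes a barrier value at $\tau_0$. This forces $\tau_0=\sqrt{2L/\lambda}$ and $X,Y>0$. By \eqref{eq:key}, $X+Y=\lambda\tau_0=\sqrt{2L\lambda}$. Thus $|Q_n(X,Y)|\leqslant\rho_n(2L\lambda)^{n-1/2}$, and \textit{Lemma}~\ref{lem:layer} gives the upper bound.
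\end{proof}

\begin{remark}
In case (iii), the peak occurs at the end of a crossing of the whole constraint interval, and it is far larger than the initial value $|v_n(0)|\asymp\delta^{-1}$. The factor $m^{1-n}$ shows the effect of asymmetry. If $a<b$, stopping at $-a$ costs asymptotically $(b/a)^{n-1}$ times as much as stopping at $b$ from the same speed.
\end{remark}

\subsection{The worst case}
\begin{theorem}\label{th:worst}
Under \textit{Assumptions}~\ref{as:1} and \ref{as:2}, let $N=(n-1)(2n-1)$. The following hold for fixed gains and all sufficiently small $\delta$.
\begin{itemize}
\item[(i)] For every choice of gains, $\delta^{-N/4}\lesssim\Pi(\delta)\lesssim\delta^{-N/2}$.
\item[(ii)] If $n=3$, or if $h$ is underdamped, then $\Pi(\delta)\asymp\delta^{-N/2}$.
\item[(iii)] If $n\geqslant4$ and $h$ is overdamped, then $\Pi(\delta)\asymp\delta^{-N/4}$.
\end{itemize}
Almost every choice of gains falls under (ii) or (iii).
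\end{theorem}
\begin{proof}
The last assertion follows from \textit{Lemma}~\ref{lem:gains}. For the initial states in the definition of $\Pi(\delta)$, \eqref{eq:key} gives
\begin{equation}\label{eq:ck}
\Phi=\sum_{k=0}^rc_kh_k,\quad c_k=\kappa(\ddt)^k\phi(z_1)\big|_{t=0}+O(1).
\end{equation}
By \eqref{eq:faa} and \eqref{eq:key}, $|c_k|\lesssim\delta^{-k-1}$ and $|v_n(0)|\lesssim\delta^{-n}$.

\textit{(i), upper bound.} Put $S=\delta^{-(n-1)/2}$. Then $|\Phi^{(k)}|\lesssim S^2$, so \textit{Lemma}~\ref{lem:up} gives $\Pk\lesssim\delta^{-n}+S^{2n-1}\lesssim\delta^{-N/2}$.

\textit{(i), lower bound.} Take $z_1(0)=b-\delta$, $v_1(0)=x\sqrt\delta$ and $v_2(0)=-1/2$, with $x$ bounded and the remaining initial derivatives zero. These are the derivatives at $t=0$ of $b-\delta(1-2x\xi+\xi^2)$, where $\xi=t/(2\sqrt\delta)$. By \eqref{eq:cheb} and \eqref{eq:ck},
\[
c_k=\kappa b\,k!\,2^{-k}\delta^{-1-k/2}U_k(x)+O(1).
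\]
The point $x_0=\cos(\pi/(r+1))$ is a simple zero of $U_r$, and $U_{r-1}(x_0)=1$. Set $x=x_0+\gamma\sqrt\delta$ and $S=\delta^{-(n-1)/4}$. Then $\Phi/S^2$ tends to a positive multiple of
\[
\eta=h_{r-1}+\tfrac r2U_r'(x_0)\,\gamma\,h.
\]
The ratio $h_{r-1}/h$ behaves like $r/t$ near zero. So there is $t_*>0$ at which $h\neq0$ and this ratio has nonzero derivative. Choose $\gamma$ so that $\eta(t_*)=0$. This zero is simple, and \textit{Remark}~\ref{rem:use} gives $\Pk\gtrsim S^{2n-1}=\delta^{-N/4}$.

\textit{(ii).} Only the lower bound is needed. Put $S=\delta^{-(n-1)/2}$ and $z_1(0)=b-\delta$, and let $v_k(0)=0$ for $2\leqslant k<n$. If $h$ is underdamped, take $v_1(0)=1$. Then $\Phi/S^2\to\kappa b\,r!\,h$ by \eqref{eq:ck}, and \textit{Remark}~\ref{rem:use} applies.

If $n=3$, take $v_1(0)=-1$ and $t_S=\delta=1/S$. On $[0,\delta]$, \eqref{eq:ck} gives
\[
\Phi(t)=\kappa bS(1-St)+O(1),\quad\dot\Phi(t)=-\kappa bS^2+O(S).
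\]
On this interval, $\dot z_1\geqslant-C_\epsilon$ wherever $z_1\leqslant b-\epsilon$, so $z_1(t_S)\to b$. After reflection, the second case of \textit{Lemma}~\ref{lem:cross} gives $\Pk\gtrsim S^5=\delta^{-N/2}$.

\textit{(iii).} Only the upper bound is needed. Put $S=\delta^{-(n-1)/4}$. Since $n\geqslant4$, we have $r\geqslant2$, $\delta^{-1}\leqslant S^2$ and $\delta^{-n}\leqslant S^{2n-1}$. By \textit{Lemma}~\ref{lem:up}, it suffices to verify \eqref{eq:hyp}.

Let $\ell_0=\ell(0)\leqslant1/\delta$ and $\mu=\max\{\delta^{-1/2},\ell_0|v_1(0)|\}$. Then $\ell_0|v_j(0)|\leqslant\mu^j$ for $1\leqslant j<n$, so $|c_k|\lesssim\ell_0\mu^k$ by \eqref{eq:faa}. Define
\begin{gather*}
\theta(t)=\min\{1,\max\{t,1/\mu\}\},\\
\hat h(t)=h(t)/\min\{1,t\}^r,\qquad W=\ell_0(\mu\theta)^{r-1}\hat h.
\end{gather*}
The function $\hat h$ extends continuously to $t=0$. It is positive and bounded, and $\hat h\gtrsim1$ on $[0,1]$. For $0\leqslant k\leqslant r$ and $0\leqslant j\leqslant n$,
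\[
|h_k^{(j)}|\lesssim\theta^{k-j}\hat h.
\]
For $t\leqslant1$, this follows from Taylor's formula. For $t\geqslant1$, it holds because $h,\dot h,\dots,h^{(r)}$ span $\mathcal H$ and $h$ is overdamped. Since $\mu\theta\geqslant1$, we have $|c_k|\theta^k\hat h\lesssim W$ for $k<r$. Moreover,
\begin{equation}\label{eq:top}
|c_r|\theta^r\hat h\leqslant|\Phi|+CW.
\end{equation}
Indeed, for $t\geqslant1/\mu$ the left side is $|c_rh|$, and for $t\leqslant1/\mu$ it is $O(\ell_0\hat h)=O(W)$. Summing over $k$ gives
\begin{equation}\label{eq:env}
|\Phi^{(j)}|\lesssim\theta^{-j}(|\Phi|+W).
\end{equation}
We distinguish two cases, using a large constant $K$ that is fixed in the second.

\textit{Case 1: $\mu\leqslant K\delta^{-1/2}$.} Here $1/\theta\leqslant\mu\lesssim S$. Since $r\geqslant2$, we also have $W/\theta\lesssim\ell_0\mu^{r-1}\lesssim S^2$. Thus \eqref{eq:env} yields $|\Phi^{(j)}|\lesssim S^j(S+|\Phi|)$ for $j\geqslant1$, which implies \eqref{eq:hyp}.

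\textit{Case 2: $\mu>K\delta^{-1/2}$.} Now $\mu=\ell_0|v_1(0)|\leqslant\ell_0\leqslant1/\delta$. It follows that $\mu>K^2$, and that $\ell_0|v_j(0)|\leqslant\mu^j/K^2$ for $2\leqslant j<n$. By reflection, assume that $b$ is initially the nearer barrier. The term $\phi^{(k)}v_1^k$ dominates in \eqref{eq:ck}, and
\begin{equation}\label{eq:dom}
c_k=\kappa b\,k!\,\ell_0\bigl[(\pm\mu)^k+O(\mu^k/K^2)\bigr],
\end{equation}
where $\pm$ is the sign of $v_1(0)$ and the implied constant is independent of $K$. For large $K$, the left side of \eqref{eq:top} is therefore at least $c\mu\theta W$. Hence there is $T\geqslant1$, independent of $K$, such that $W\leqslant|\Phi|$ whenever $\mu\theta\geqslant T$.

When $\mu\theta<T$, we have $W\lesssim\ell_0$. If $n\geqslant5$, then $\ell_0\leqslant S$. If $n=4$, take $K^2>T$, so that $\mu\theta<T$ implies $t<T/\mu$. From \eqref{eq:dom} and $h_k=t^k/k!+O(t^3)$, we then get
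\[
\Phi(t)=\kappa b\ell_0\bigl[1\pm\mu t+\mu^2t^2+O(T^3/K^2)\bigr]\geqslant\kappa b\ell_0/2
\]
once $K$ is large enough. In every situation, therefore, $W\lesssim S+|\Phi|$, and \eqref{eq:env} becomes $|\Phi^{(j)}|\lesssim\theta^{-j}(S+|\Phi|)$.

Since $1/\theta\leqslant\mu\leqslant S^2$, the second inequality in \eqref{eq:hyp} follows. For the first, note that $\theta=1$ for $t\geqslant1$, while $1/\theta\leqslant\mu\leqslant\ell_0\lesssim W\lesssim S+|\Phi|$ for $t\leqslant1$.
\end{proof}

\begin{remark}\label{rem:opt}
If the input may be chosen freely subject to $-a<z_1<b$, the least worst-case peak over the same initial states has order $\delta^{-(n-1)}$. For the lower bound, start from $z_1=b-\delta$ with $v_1=1$ and the other derivatives zero. Taylor's formula gives $b>z_1(2\delta)\geqslant b+\delta-\Pk(2\delta)^n/n!$. For the upper bound, let $\varpi\colon[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and zero on $[1,\infty)$. For small $\delta$, the trajectory
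\[
z_1(0)\varpi(t)+\varpi(4t/\delta)\sum_{k=1}^{n-1}v_k(0)t^k/k!
\]
stays in $(-a,b)$ and has peak $O(\delta^{1-n})$. The quadratic exponents are thus caused by the controller.
\end{remark}

\begin{remark}
Adding the same positive constant to $\kappa_2,\dots,\kappa_n$ multiplies $h$ by a decaying exponential. This does not move the gains between cases (ii) and (iii). For $n\geqslant4$, separating the gains as in \textit{Remark}~\ref{rem:gains} always leads to case (iii).
\end{remark}

\section{Numerical Examples}
The numbers in this section are evaluations of the preceding formulas, not simulations. Consider the third-order example of \cite{rkpm},
\[
\dot x_1=x_1^2(1-x_1)+x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=u,
\]
with $a=0.21$ and $b=0.61$. Here $u=v_3+O(1+|v_2|+v_1^2)$, and by \eqref{eq:vk} the remainder is $O(S^3)$ for the values of $S$ used above. The asymptotics of $\Pk$ and $\Pi$ therefore hold for the peak of $u$. We have $P_3=-q^3(1-q)(2-3q)$, which gives $\rho_3\approx0.052$.

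Take $\kappa_1=\kappa_2=\kappa_3=1$. Then $\kappa\approx1.772$, and the roots of $\chi$ are approximately $-1.282\pm0.959\,\mathrm{i}$. The first zero of $s$ is $t_*\approx2.61$, with $\dot s(t_*)\approx-0.0567$, and it attains the maximum in \eqref{eq:const}. As $\delta\to0$, an error released from rest thus waits near $0.61$ until about $t=2.61$ and then crosses to $-0.21$. The peak input is asymptotic to $C\delta^{-5/2}$ with $C\approx1.2\times10^{-3}$.

If $\kappa_3$ is changed to $4$, the roots become real, and the peak input from rest is asymptotic to $C\delta^{-1}$ with $C\approx7.84$. The worst-case peak has order $\delta^{-5}$ for both tunings. Table~\ref{tab} lists the exponents for higher orders.

\begin{table}[h]
\centering
\caption{Exponent of $1/\delta$ in the peak}\label{tab}
\begin{tabular}{lcccc}
\hline
Order $n$&3&4&5&6\\
\hline
From rest, $s$ overdamped&1&1&1&1\\
From rest, $s$ underdamped&2.5&3.5&4.5&5.5\\
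Worst case, $h$ overdamped&5&5.25&9&13.75\\
Worst case, $h$ underdamped&5&10.5&18&27.5\\
Worst case, best possible input&2&3&4&5\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
In this article, we studied the controller of \cite{rkpm} near its barriers. Its backstepping errors were shown to be exponentially stable with one overshoot constant on the whole constraint set. For plants of order $n\geqslant3$ with unit virtual control coefficients, we showed that a linear system can throw the output from one barrier to the other. The resulting worst-case peak has an exponent quadratic in $n$ for every choice of gains. For almost every choice, we found this exponent, as well as the exact asymptotics after release from rest. We have not determined the exact exponents for the remaining null set of gains, nor the peaks for state-dependent $g_1,\dots,g_{n-1}$.

\begin{thebibliography}{99}
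\bibitem{ngo} K. B. Ngo, R. Mahony, and Z.-P. Jiang, ``Integrator backstepping using barrier functions for systems with multiple state constraints,'' in \emph{Proc. 44th IEEE Conf. Decision and Control}, 2005.
\bibitem{tee} K. P. Tee, S. S. Ge, and E. H. Tay, ``Barrier Lyapunov functions for the control of output-constrained nonlinear systems,'' \emph{Automatica}, vol. 45, no. 4, pp. 918--927, 2009.
\bibitem{jin} X. Jin, ``Adaptive fixed-time control for MIMO nonlinear systems with asymmetric output constraints using universal barrier functions,'' \emph{IEEE Trans. Autom. Control}, vol. 64, no. 7, 2019.
\bibitem{rkpm} S. T. Rayabagi, S. R. Kumar, D. Pal, and D. Mukherjee, ``On unified asymmetric barrier Lyapunov functions,'' arXiv:2609.19886, 2026.
\bibitem{tejaswi} Tejaswi K. C. and S. Sukumar, ``Backstepping control for state constrained systems,'' in \emph{Proc. EuroGNC}, 2019.
\bibitem{nohooji} H. Rahimi Nohooji and H. Voos, ``Progressive barrier Lyapunov functions for nonlinear constrained control systems,'' arXiv:2411.06288, 2024.
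\bibitem{irs} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 7, pp. 471--493, 2002.
\bibitem{berger} T. Berger, H. H. L\^e, and T. Reis, ``Funnel control for nonlinear systems with known strict relative degree,'' \emph{Automatica}, vol. 87, pp. 345--357, 2018.
\bibitem{sussmann} H. J. Sussmann and P. V. Kokotovi\'c, ``The peaking phenomenon and the global stabilization of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 36, no. 4, pp. 424--440, 1991.
\bibitem{quan} C. Quan and G. Wang, ``Endpoint asymptotics of optimal stabilization prefactors,'' arXiv:2609.05863, 2026.
\bibitem{krstic} M. Krstic and M. Bement, ``Nonovershooting control of strict-feedback nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 51, no. 12, pp. 1938--1943, 2006.
\bibitem{isidori} A. Isidori, \emph{Nonlinear Control Systems}, 3rd ed. Springer, 1995.
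\bibitem{kko} P. V. Kokotovi\'c, H. K. Khalil, and J. O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.
\end{thebibliography}

\end{document}
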